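# How Sparse Should Very Sparse Random Projections Be? A 4/3 Law for Sparse Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparsifying the random projections used for PCA is usually seen as a way to trade accuracy for memory and computation. We show that, for a sparse principal component, it can improve accuracy by a polynomial factor, and we locate the point where the improvement stops. We consider centered data in $\mathbb R^p$ with one $q$-sparse component and signal-to-noise ratio $\rho\le1$. Each sample is seen through $m\ge2$ sparse-Bernoulli projections of density $1/s$. Put $\gamma=m/s$ and $K=q/(m\rho)$. We assume that $q$ and $K$ grow polynomially with $p$, that $q$ is polynomially smaller than $\sqrt p$, and that $m,s\le p/\log^3p$. For $1/q\le\gamma\le1$, a polynomial-time estimator reaches any fixed accuracy from $O(\gamma K^2\log p+\gamma^{-2})$ samples. Up to constants, the second term is necessary for every estimator, and the first is necessary for low-degree estimators. In this sense, for fixed $\rho$, the best compression factor is $\gamma\asymp(K^2\log p)^{-1/3}$. It needs order $K^{4/3}\log^{2/3}p$ samples, while dense projections need about $K^2$.

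## 1. Introduction

Principal component analysis (PCA) is often wanted for data that are too large to read or store in full. Pourkamali-Anaraki and Hughes (2014), whom we cite as PH, proposed to keep only $m$ projections of each sample onto random vectors with entries in $\{-1,0,1\}$. If a fraction $1/s$ of these entries is nonzero, the cost of access and storage shrinks by the compression factor $\gamma=m/s$.

In their analysis, this saving has a price. With one principal component (PC) $v$ of variance $\sigma^2$, their covariance estimator $\widehat C_n$ has mean

$$\sigma^2vv^T+\alpha I+\frac{\kappa}{m+1}\,\sigma^2\operatorname{diag}(vv^T),\tag{1.1}$$

where $\alpha$ is a scalar and $\kappa=s-3$ is the kurtosis of the entries. PH treat the last term as an error. It grows as the projections get sparser, and so does their variance bound.

However, this term also carries information. It displays the numbers $v_j^2$, magnified by a factor of order $1/\gamma$. When $v$ is sparse, finding its support is the computationally difficult part of PCA, so the magnification could be useful.

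In this paper, we determine how useful it is. In the regime of the abstract, the number of samples needed first *falls* in proportion to $\gamma$ as the projections are sparsified. It later rises as $\gamma^{-2}$, because pairs of coordinates are no longer read together often enough. The two effects balance at the exponent $4/3$. Our lower bound on the rising branch holds for all estimators. On the falling branch it holds for low-degree estimators, a standard proxy for efficient computation. We do not prove hardness for all polynomial-time algorithms.

Section 2 reviews earlier work, Section 3 gives the model, and Section 4 summarizes the contributions. The theorems are stated and discussed in Section 5 and illustrated in Section 6. Their proofs are in the supplementary material at the end.

## 2. Related Work

One line of work estimates covariance matrices from a fresh projection of each sample. Pourkamali-Anaraki (2015) removed the bias in (1.1), and Azizyan et al. (2015) found minimax rates for uniformly random projections. Neither exploits sparsity of the PCs. Lounici (2012) studied the statistical rates of sparse PCA with missing entries. In that model, one parameter fixes both how many entries are read and how many numbers are kept. Our question is how to choose the first when the second is fixed.

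A second line concerns computation in sparse PCA. Diagonal thresholding (Johnstone and Lu, 2009) needs a number of samples quadratic in $q$. Planted clique reductions (Berthet and Rigollet, 2013) and low-degree calculations (Ding et al., 2024) indicate that this is unavoidable. The same quadratic dependence appears in the guarantees for Gaussian or sub-Gaussian quadratic measurements (Li and Voroninski, 2012; Chen et al., 2015), unless the signal has a large entry (Wu and Rebeschini, 2020). Our estimator follows the Johnstone–Lu plan of screening coordinates and then taking an eigenvector.

It is known that specially designed measurements can avoid the quadratic cost. Jaganathan et al. (2013) and Cai et al. (2014) use coordinated sparse measurements for sparse phase retrieval, so the idea that sparse measurements expose a support is not ours. Bahmani and Romberg (2015) sketch sparse low-rank covariance matrices with nearly linearly many vectors, all drawn from one common subspace. These designs do not have i.i.d. entries, and our lower bounds do not apply to them. For i.i.d. sparse designs in linear regression, Omidiran and Wainwright (2010) showed that some sparsification costs nothing. To our knowledge, the optimal sparsity and the exponent $4/3$ found here are new.

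Finally, our low-degree bound uses coordinate degree (Hopkins, 2018; Kunisky, 2024) and the Jensen step of Schramm and Wein (2022). Sohn and Wein (2025) and Carpentier et al. (2025) give other routes to low-degree bounds for estimation.

## 3. Problem Formulation and Notation

We use the model of PH with center zero and one PC:

$$x_i=\sigma w_iv+z_i,\qquad w_i\sim\mathcal N(0,1),\quad z_i\sim\mathcal N\big(0,\tfrac{\epsilon^2}{p}I_p\big),\quad i=1,\dots,n,$$

with all variables independent. The unit vector $v$ has at most $q$ nonzero entries, and $\mu_{max}=\|v\|_\infty$. The numbers $q,\sigma,\epsilon$ are known, and $\rho=\sigma^2/\epsilon^2$.

The matrices $R_i\in\mathbb R^{p\times m}$ have i.i.d. entries, equal to $\pm1$ with probability $1/(2s)$ each and to $0$ otherwise. We observe $R_i$ and $R_i^Tx_i$. After rescaling, we observe $A_i=\sqrt sR_i$ and

$$y_i=\sqrt\rho\,w_iA_i^Tv+A_i^Tg_i/\sqrt p,\qquad g_i\sim\mathcal N(0,I_p).$$

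Our lower bounds also cover standard Gaussian $A_i$, for which we set $s=1$. The two main parameters are

$$\gamma=\frac ms,\qquad K=\frac q{m\rho}.$$

Following PH, we measure memory by $n\gamma p$, the expected number of nonzero entries in all the $R_i$.

**Standing assumptions.** We fix $\delta\in(0,1/3)$, take $p$ sufficiently large, and assume

$$\rho\le1,\qquad p^\delta\le q\le p^{(1-\delta)/2},\qquad p^\delta\le K\le p^{1/\delta},\qquad m\ge2,\qquad m,s\le\frac p{\log^3p}.\tag{3.1}$$

The *error* of a matrix-valued estimator $F$ is $\mathbb E\|F-vv^T\|_F^2$. Its *risk* is the supremum of the error over all $q$-sparse unit vectors. The estimator $F=0$ has error $1$, and for a unit vector $\hat v$ the estimator $\hat v\hat v^T$ has error $2\,\mathbb E\sin^2\angle(\hat v,v)$.

By *design row $j$* we mean the vector in $\mathbb R^{nm}$ formed by the $j$th rows of $A_1,\dots,A_n$. An estimator has *degree at most $D$* if each of its entries is a finite sum of products

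$$(\text{monomial of degree}\le D\text{ in }y_1,\dots,y_n)\times(\text{function of at most }D\text{ design rows}),$$

where the second factor is any measurable function of at most polynomial growth. This class contains all polynomials of degree $D$ in the observations. It also contains all polynomials of degree $D/2$ in the entries of $\widehat C_n$, including its matrix powers up to that order, with or without debiasing.

## 4. Our Contributions

Under (3.1), we establish three facts.

- **Sparser projections can need fewer samples.** For $1/q\le\gamma\le1$, order $\gamma K^2\log p+\gamma^{-2}$ samples suffice in polynomial time. This holds for every $q$-sparse PC, however uneven its entries.
- **This curve is sharp up to constants.** Where the second term dominates, no estimator improves on it. Where the first dominates, no estimator of degree at most $\min\{1/\gamma,p^{\delta/4}\}$ does.
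- **For flat sparse PCs, the computational gap closes.** If $\mu_{max}^2=O(1/q)$ and $\gamma=1/K$, the polynomial-time estimator is within a factor $O(\log^3p)$ of the sample size that every estimator needs.

## 5. Main Results

### 5.1. Accuracy of a Polynomial-Time Estimator

**Theorem 1.** *Assume (3.1), sparse-Bernoulli projections, and $\gamma\le1$. For each fixed $\eta\in(0,1)$ there are a constant $C=C(\eta,\delta)$ and a randomized polynomial-time estimator $\hat v\hat v^T$ whose error is at most $\eta$ whenever*

$$n\ge C\big[(\gamma+1/q)K^2\log p+\gamma^{-2}\big]\tag{5.1}$$

*or*

$$n\ge C\big[(\gamma+1/q)K^2+\gamma^{-1}+\mu_{max}^2\gamma^{-2}\big]\log^3p.\tag{5.2}$$

The estimator first scores each coordinate by comparing the projections that read it with those that do not. This is a bounded substitute for the last term of (1.1). It then uses the signs of the projections to build a rough predictor of $w_i$. Finally, it correlates this predictor with the remaining projections. Bounded statistics are used in the first two steps because a large entry of $v$ creates rare, very large projections, which would mask the small entries.

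### 5.2. Lower Bounds

**Theorem 2.** *Assume (3.1), with sparse-Bernoulli or Gaussian projections. There is $c=c(\delta)>0$ such that, if*

$$1\le D\le\min\Big\{p^{\delta/2},\frac{c\gamma K}{\log p}\Big\}\qquad\text{and}\qquad n\le\frac{cK^2\log p}{D+1/\gamma},$$

*then every estimator of degree at most $D$ has risk at least $1-o(1)$. This remains true if $v$ is known to have $q$ entries equal to $q^{-1/2}$.*

Below this sample size, low-degree estimators do asymptotically no better than $F=0$. The degree and the sparsity enter the threshold only through $D+1/\gamma$. Hence dense projections cannot match the sample size $\gamma K^2\log p$ with a degree much smaller than $1/\gamma$, within the stated range of degrees.

**Theorem 3.** *Assume (3.1), with sparse-Bernoulli or Gaussian projections. There is an absolute constant $c>0$ such that every estimator has risk at least $1/6$ if either*

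*(a) $n\le c\gamma^{-2}$, or*

*(b) $n\le c(K+K^2/q)$.*

*Part (b) remains true if $v$ is known to satisfy $\mu_{max}^2=1/q$.*

The arguments for Theorem 3 are standard. Part (a) rests on two coordinates that are never read together, an obstruction familiar from missing data (Lounici, 2012; Zhu et al., 2019).

### 5.3. Tradeoffs Between Memory, Computation and Accuracy

Define

$$n_*(\gamma)=\gamma K^2\log p+\gamma^{-2},\qquad\gamma_*=(K^2\log p)^{-1/3}.$$

The two terms of $n_*$ are equal at $\gamma_*$.

**Corollary 4.** *Assume (3.1) and fix $\eta\in(0,1)$. There are constants $C,c>0$ with the following properties.*

*(a) Let $1/q\le\gamma\le1$. Then $Cn_*(\gamma)$ samples give risk at most $\eta$ in polynomial time. With at most $cn_*(\gamma)$ samples, every estimator of degree at most $\min\{1/\gamma,p^{\delta/4}\}$ has risk at least $1/6$.*

*(b) Let $n\le cK^{4/3}\log^{2/3}p$. For every $s$ allowed by (3.1), and for Gaussian projections, every estimator of degree at most $p^{\delta/4}$ has risk at least $1/6$.*

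*(c) If $\gamma_*\ge1/q$ and $m/\gamma_*\le p/\log^3p$, then $\gamma=\gamma_*$ gives risk at most $\eta$ in polynomial time from $CK^{4/3}\log^{2/3}p$ samples. Both conditions hold when $\rho$ is a fixed constant.*

*Proof.* The upper bounds follow from (5.1). For $\gamma\le\gamma_*$, the lower bounds follow from Theorem 3(a).

For $\gamma\ge\gamma_*$, we have $\gamma K/\log p\ge p^{\delta/3}/\log^{4/3}p$, so Theorem 2 applies to all $D\le p^{\delta/4}$. In (a) we use $D+1/\gamma\le2/\gamma$, and in (b) we use $D+1/\gamma\le2/\gamma_*$.

For fixed $\rho$, we have $K^2\log p\le q^3$ and $m/\gamma_*\le mK=q/\rho$, which gives the last claim. ∎

The memory used at the threshold is $\gamma p\,n_*(\gamma)=p(\gamma^2K^2\log p+1/\gamma)$. This is also smallest at $\gamma\asymp\gamma_*$. Thus lowering $\gamma$ from $1$ to order $\gamma_*$ reduces both samples and memory, and lowering it much further increases both.

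The exponent $4/3$ arises because one value of $s$ must serve two kinds of PC. Those spread over $q$ coordinates favor very sparse projections, while those concentrated on two coordinates favor denser ones. If $\mu_{max}^2=O(1/q)$, the conflict disappears. Taking $\gamma=1/K$, which (3.1) allows when $q/\rho\le p/\log^3p$, condition (5.2) asks for $O((K+K^2/q)\log^3p)$ samples. This matches Theorem 3(b) up to the logarithms.

## 6. A Worked Example

Take $m=2$ and $\rho=1$, so that $K=q/2$. The table lists the orders given by the theorems, without logarithmic factors. These are not simulation results.

| Sparsity $s$ | Samples | Memory | Lower bound applies to |
|---|---|---|---|
| $2$ | $q^2$ | $pq^2$ | polylogarithmic degree |
| $q^{1/3}$ | $q^{5/3}$ | $pq^{4/3}$ | degree up to $p^{\delta/4}$ |
| $q^{2/3}$ | $q^{4/3}$ | $pq^{2/3}$ | all estimators |
| $q$ | $q^2$ | $pq$ | all estimators |

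For flat PCs, the last row improves to $q$ samples and memory $p$, again up to logarithms.

## 7. Conclusions

For one sparse PC in the regime (3.1), the kurtosis that biases the PH estimator also makes the support easier to find. At fixed signal-to-noise ratio, tuning it lowers the polynomial-time sample size from about $K^2$ to order $K^{4/3}\log^{2/3}p$. No sparsity allowed by (3.1) lets a low-degree estimator do better. We have not treated several PCs, an unknown center, or $m$ proportional to $p$. It would also be valuable to derive the falling branch of the curve from the planted clique conjecture.

---

# Supplementary Material

We may assume that $n$ is bounded by a power of $p$ depending only on $\delta$. For the lower bounds this follows from the hypotheses. For Theorem 1, we discard samples in excess of (5.1). We use two matrix inequalities.

**Matrix Chernoff** (Tropp, 2012). Consider independent positive semidefinite $m\times m$ matrices of norm at most $L$ whose sum has mean $\mu I$. All eigenvalues of the sum lie in $[2\mu/3,4\mu/3]$, except with probability at most $2me^{-\mu/(27L)}$.

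**Expected norm** (Tropp, 2015, Theorem I). Let $Z=\sum_iZ_i$ be a sum of independent centered $b\times b$ matrices. Put $V=\max\{\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\}$, $L^2=\mathbb E\max_i\|Z_i\|^2$ and $C_b=4(1+2\lceil\log2b\rceil)$. Then $(\mathbb E\|Z\|^2)^{1/2}\le\sqrt{C_bV}+C_bL$.

## A. Reduction to White Noise

Let $N=\lfloor p/2\rfloor$. Write $A_i'$ for the first $N$ rows of $A_i$ and $A_i''$ for the others, and put $G_i=A_i''^TA_i''/p$.

**Lemma 5.** *With probability $1-o(1)$, we have $A_i^TA_i\preceq2pI$ and $G_i\succeq I/4$ for all $i$.*

*Proof.* Let $L=7p/\log^{3/2}p$. A row of $A_i$ has squared norm above $L$ with probability $p^{-\omega(1)}$. In the Gaussian case this is a chi-square tail bound. In the sparse case, the row has more than $k=6m/s+\log^{3/2}p$ nonzero entries with probability at most $2^{-k}$, and $sk\le L$.

Replace all such rows by zero. With probability $1-o(1)$ this changes nothing. By symmetry, the second moment matrix of a modified row is a scalar matrix $(1-o(1))I$. Apply matrix Chernoff to all $p$ rows and to the last $p-N$ rows. The failure probability is $p^{-\omega(1)}$ for each $i$, and a union bound finishes the proof. ∎

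Let $\mathcal W(r)$ be the model in which we observe $A_i$ and

$$\tilde y_i=\sqrt r\,w_iA_i^Tv+h_i,\qquad h_i\sim\mathcal N(0,I_m).$$

Lemma 5 compares our model with $\mathcal W(r)$ in both directions.

First, add Gaussian noise of covariance $2I-A_i^TA_i/p$ to $y_i$ and divide by $\sqrt2$. This takes polynomial time and produces data from $\mathcal W(\rho/2)$, up to total variation $o(1)$.

Second, let $\tilde y_i$ come from $\mathcal W(4\rho)$. On the event that all $G_i\succeq I/4$, we may generate our data as

$$y_i=\tfrac12\tilde y_i+A_i'^Tg_i'/\sqrt p+(G_i-I/4)^{1/2}h_i',\tag{A.1}$$

with independent standard Gaussian vectors $g_i'$ and $h_i'$. Indeed, given $A_i$ and $w_i$, both sides are Gaussian with the same mean and covariance.

## B. Proof of Theorem 1

We work in $\mathcal W(r)$ with $r=\rho/2$. We drop the tildes and use three independent batches, writing $n$ for the size of each. Let $a_{ik}$ be column $k$ of $A_i$. Given $w_i$, the pairs $(a_{ik},y_{ik})$, $k\le m$, are i.i.d., and $(a,y)$ denotes a generic pair. Set

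$$\eta_0=\frac\eta{400},\qquad\theta=mr=\frac q{2K},\qquad\pi_j=\min\{1,srv_j^2\},\qquad\tau=\min\Big\{1,\frac{\eta_0sr}q\Big\}.$$

Note that $sr=\theta/\gamma$, $sr/q=1/(2\gamma K)$ and $s\ge m\ge2$. Constants $C$ may depend on $\eta$ and $\delta$, and $\phi$ is the standard normal density.

### B.1. Selecting Coordinates

From the first batch, compute

$$T_j=\frac1{nm}\sum_{i,k}\big(1-a_{ik}(j)^2\big)\cos y_{ik}.$$

**Lemma 6.** *We have $\pi_j/100\le\mathbb ET_j\le\pi_j$. If $n\ge C(\gamma K^2+1/\gamma)\log p$, then $\max_j|T_j-\mathbb ET_j|\le\tau/400$ with probability $1-o(1)$.*

*Proof.* Put $t_j=\sqrt{sr}\,|v_j|$. By independence of the entries of $a$,

$$\mathbb E\big[(1-a(j)^2)\cos y\mid w\big]=e^{-1/2}\Big(1-\frac1s\Big)\big(1-\cos(t_jw)\big)\prod_{l\ne j}\Big(1-\frac{1-\cos(t_lw)}s\Big).$$

Every factor of the last product lies in $[0,1]$. Since $\mathbb E[1-\cos(t_jw)]=1-e^{-t_j^2/2}\le\pi_j$, the upper bound follows.

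For $|w|\le1$, the product is at least $1-rw^2/2\ge3/4$. Moreover, for $t>0$,

$$\mathbb E\big[(1-\cos tw)\mathbf 1_{|w|\le1}\big]\ge2\phi(1)\Big(1-\frac{\sin t}t\Big)\ge\frac{2\phi(1)}7\min\{1,t^2\}.$$

Multiplying the constants gives the lower bound.

Given all the $w_i$, the $nm$ summands of $T_j$ are independent, bounded by $s$, and of variance at most $s$. Their conditional means lie in $[0,2]$. Apply Bernstein's inequality conditionally, and Hoeffding's inequality to the conditional means. With probability $1-o(1)$,

$$\max_j|T_j-\mathbb ET_j|\le C\sqrt{\frac{\log p}{n\gamma}}+C\frac{\log p}{n\gamma}.$$

This is at most $\tau/400$ once $n\ge C\log p/(\gamma\tau^2)$, which the hypothesis ensures. ∎

Assume this event, and let $S_0=\{j:T_j\ge\tau/200\}$. Every $j$ with $\pi_j\ge\tau$ belongs to $S_0$. Every other $j$ has $v_j^2<\eta_0/q$, so $\|v_{S_0^c}\|^2\le\eta_0$. On $S_0$ we have $|T_j-\mathbb ET_j|\le T_j/2$, and hence

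$$T_j/2\le\pi_j\le150\,T_j.$$

In particular, $S_0$ lies in the support of $v$.

Let $S_1=\{j\in S_0:T_j\ge1/200\}$. On $S_1$ we have $\pi_j\ge1/400$. On $S_0\setminus S_1$ we have $\pi_j<1$, so $\pi_j=srv_j^2$. We now choose a set $B$, and write $b=|B|$ and $\Omega=\gamma\sum_{j\in B}\pi_j$.

- **Case I:** $\sum_{j\in S_0\setminus S_1}T_j\ge\eta_0sr$. Take $B=S_0$. Then $b\le q$ and $\Omega\ge\eta_0\theta/2$.
- **Case II:** otherwise. Take $B=S_1$. Then $\|v_{S_0\setminus S_1}\|^2\le150\eta_0$, $b\le400\theta/\gamma$ and $\Omega\ge\gamma b/400$.

In both cases $\|v_{B^c}\|^2\le151\eta_0<1/2$. Thus $B$ is nonempty and $1/b\le2\mu_{max}^2$.

### B.2. Predicting the Latent Coefficient

Fix $B$ and let $m'=\lfloor m/2\rfloor$. For one sample, with the columns $a_k$ restricted to $B$, define

$$\zeta=\frac1{\sqrt{m'}}\sum_{k=1}^{m'}\operatorname{sign}(y_k)a_k,\qquad\zeta'=\frac1{\sqrt{m'}}\sum_{k=m'+1}^{2m'}\operatorname{sign}(y_k)a_k,\qquad\xi=\frac1{m'}\sum_{k=m'+1}^{2m'}y_ka_k.$$

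Given $w$, the vector $\zeta$ is independent of $(\zeta',\xi)$. Let $\widehat M$ be the symmetric part of the average of $\zeta\zeta'^T$ over the second batch. Let $u$ be a unit eigenvector for its largest eigenvalue, and put $\psi=\mathbb E[w\zeta]$.

**Lemma 7.** *There is an absolute constant $c>0$ such that $|\langle u,\psi\rangle|\ge c\sqrt\Omega$ with probability at least $1-\eta_0$, provided that*

$$n\ge C\min\Big\{\frac{b^2}{\Omega^2},\ \frac b{\Omega^2}\log p+\frac{b+1/\gamma}\Omega\log^3p\Big\}.\tag{B.1}$$

*Proof.* The construction commutes with sign changes of coordinates, so assume $v\ge0$. Put $\omega_j=\sqrt{\gamma\pi_j}$ for $j\in B$, so that $\|\omega\|^2=\Omega$. Let $\bar\zeta(w)=\mathbb E[\zeta\mid w]$.

*Means.* Let $Y_j$ be $y$ with the contribution of coordinate $j$ removed. Given $w$, it is symmetric and independent of $a(j)$. Therefore

$$\bar\zeta_j(w)=\sqrt{m'/s}\;\operatorname{sign}(w)\;\mathbb P\big(|Y_j|<t_j|w|\ \big|\ w\big).$$

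The conditional density of $Y_j$ is at most $\phi(0)$, so $|\bar\zeta_j(w)|\le(1+|w|)\omega_j$.

If $1\le|w|\le2$, the signal part of $Y_j$ has variance at most $2$, so it lies in $[-2,2]$ with probability at least $1/2$. The density of $Y_j$ is then at least $\phi(3)/2$ on $[-1,1]$, which gives $|\bar\zeta_j(w)|\ge\phi(3)\omega_j/\sqrt3$.

Let $M=\mathbb E\widehat M=\mathbb E\bar\zeta\bar\zeta^T$. For an absolute constant $c_1\in(0,1)$, we obtain

$$c_1\omega_j\omega_l\le M_{jl}\le4\omega_j\omega_l,\qquad c_1\omega_j\le\psi_j\le2\omega_j.\tag{B.2}$$

*Fluctuations.* The conditional covariance of $\zeta$ is at most $\mathbb Eaa^T=I$, and $|\bar\zeta_j|\le1$. Hence

$$\mathbb E[\zeta\zeta^T\mid w]\preceq I+\bar\zeta\bar\zeta^T,\qquad\mathbb E[\|\zeta\|^2\mid w]\le2b.\tag{B.3}$$

This gives a first bound, $\mathbb E\|\widehat M-M\|_F^2\le4b^2/n$.

For a second bound, (B.3) gives $\|\mathbb E[\|\zeta'\|^2\zeta\zeta^T]\|\le2b(1+4\Omega)$. Let $k_j$ count the nonzero entries in row $j$ of the sample's projection matrix. Both $\|\zeta\|^2$ and $\|\zeta'\|^2$ are at most $(3/\gamma)(\max_{j\in B}k_j)\sum_{j\in B}k_j$. By binomial tail bounds, this is at most $C(b+1/\gamma)\log^2p$ for the whole batch, except with probability $p^{-10}$. It never exceeds $3p^3$. Since $\|M\|\le4b$, the expected norm inequality yields

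$$\mathbb E\|\widehat M-M\|\le C\sqrt{\frac{b(1+\Omega)\log p}n}+\frac{C(b+1/\gamma)\log^3p}n.$$

Set $\varepsilon=c_1^3/64$. Under (B.1), Markov's inequality and one of the two bounds give $\|\widehat M-M\|\le\varepsilon\Omega$ with probability at least $1-\eta_0$.

*The eigenvector.* On this event, $u^TMu\ge\lambda_1(M)-2\varepsilon\Omega$. Also $\lambda_1(M)\ge c_1\Omega$ by (B.2). Split $u=u_+-u_-$ into its positive and negative parts, and let $x_\pm=\langle u_\pm,\omega\rangle$. Replacing $u$ by $-u$ if needed, assume $x_+\ge x_-$. By (B.2),

$$16x_+^2\ge u^TMu\ge c_1\Omega/2,\qquad4c_1x_+x_-\le|u|^TM|u|-u^TMu\le2\varepsilon\Omega.$$

Thus $x_-/x_+\le16\varepsilon/c_1^2=c_1/4$. It follows that $\langle u,\psi\rangle\ge c_1x_+-2x_-\ge c_1x_+/2\ge c\sqrt\Omega$. ∎

### B.3. Estimating the PC

Fix such a $u$. Let $\tilde v$ be the average of $\langle u,\zeta\rangle\xi$ over the third batch, extended by zero outside $B$. The output is $\hat v=\tilde v/\|\tilde v\|$. If any step is undefined, we output an arbitrary unit vector.

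Since $\mathbb E[\xi\mid w]=\sqrt r\,wv_B$, we have $\mathbb E\tilde v=\sqrt r\langle u,\psi\rangle v_B$. Next, $\mathbb E[a(j)^2y^2\mid w]\le1+rw^2(1+sv_j^2)$, so

$$\mathbb E[\|\xi\|^2\mid w]\le rw^2+\frac3m\big(b(1+rw^2)+srw^2\big)\le Cr(1+w^2)\Big(\frac b\theta+\frac1\gamma\Big).$$

By (B.3), $\mathbb E[\langle u,\zeta\rangle^2\mid w]\le1+(1+|w|)^2\Omega$. Conditional independence now gives

$$\frac{\mathbb E\|\tilde v-\mathbb E\tilde v\|^2}{\|\mathbb E\tilde v\|^2}\le\frac Cn\Big(1+\frac1\Omega\Big)\Big(\frac b\theta+\frac1\gamma\Big).\tag{B.4}$$

Suppose the right side is at most $\eta_0^2$. Then, with probability at least $1-\eta_0$,

$$\sin\angle(\hat v,v)\le\sin\angle(\tilde v,v_B)+\|v_{B^c}\|\le(1+\sqrt{151})\sqrt{\eta_0}.$$

The total failure probability is at most $3\eta_0$, so the error is at most $2(1+\sqrt{151})^2\eta_0+6\eta_0\le\eta$.

It remains to check the sample sizes. Lemma 6 needs $n\ge C(\gamma K^2+1/\gamma)\log p$. Substituting the bounds on $b$ and $\Omega$ into (B.1) and (B.4), it suffices in addition that

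$$n\ge C\Big[\frac{K^2}q\log p+\Big(K+\frac1\gamma+\frac K{q\gamma}\Big)\log^3p\Big]\quad\text{in Case I},$$

$$n\ge C\min\Big\{\frac1{\gamma^2},\Big(\frac1\gamma+\frac1{\gamma^2b}\Big)\log^3p\Big\}\quad\text{in Case II}.$$

Let $n_0=\gamma K^2+K^2/q+\gamma^{-2}$. The weighted AM–GM inequality gives $n_0\ge K^{4/3}$. Hence

$$K\le n_0K^{-1/3},\qquad1/\gamma\le\sqrt{n_0}\le n_0K^{-2/3},\qquad K/(q\gamma)\le n_0q^{-1/2}.$$

By (3.1), all three are $o(n_0/\log^3p)$, so (5.1) suffices.

Condition (5.2) also suffices, because $K\le\gamma K^2+1/\gamma$, $K/(q\gamma)\le K^2/q+1/(q\gamma^2)$, and both $1/q$ and $1/b$ are at most $2\mu_{max}^2$. ∎

## C. Proof of Theorem 2

We first show that the projections say little about any small set of design rows. We then show that this defeats low-degree estimators.

### C.1. Information in a Few Rows

For random variables $X$ and $Z$, let $\mathcal I(X;Z)=1+\chi^2(P_{XZ}\,\|\,P_X\otimes P_Z)$. This quantity is multiplicative over independent pairs, and it does not increase when independent noise is added to $Z$.

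**Lemma 8.** *Let $X\in\mathbb R^m$ be the sum of $t$ rows of one matrix $A_i$. Let $Z=\varepsilon\sqrt\lambda X+h$, where $\varepsilon$ is a uniform sign, $h\sim\mathcal N(0,I_m)$, and $X,\varepsilon,h$ are independent. If $\lambda st\le1/4$, then*

$$\mathcal I(X;Z)\le\exp\big(28\lambda^2m^2t(t+1/\gamma)\big).$$

*Proof.* Let $x$ be one coordinate of $X$. Define

$$\phi_\pm(x,z)=\tfrac12\big[\phi(z-\sqrt\lambda x)\pm\phi(z+\sqrt\lambda x)\big],\qquad\bar\phi(z)=\mathbb E\,\phi(z-\sqrt\lambda x),$$

$$\alpha=\int\frac{\mathbb E\phi_-^2}{\bar\phi}\,dz,\qquad\beta=\int\frac{\operatorname{Var}(\phi_+)}{\bar\phi}\,dz,$$

where expectations are over $x$. By symmetry of $x$, the density of $Z$ is $\prod_k\bar\phi(z_k)$. Its density given $X$ is the average of $\prod_k(\phi_++\phi_-)$ and $\prod_k(\phi_+-\phi_-)$, evaluated at $(X_k,z_k)$. Squaring and integrating,

$$\mathcal I(X;Z)=\tfrac12\big[(1+\beta+\alpha)^m+(1+\beta-\alpha)^m\big]\le e^{m\beta}\cosh(m\alpha)\le e^{m\beta+m^2\alpha^2/2}.\tag{C.1}$$

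Here $1+\beta-\alpha\ge0$ because $\phi_+^2\ge\phi_-^2$.

Jensen's inequality gives $\bar\phi\ge e^{-\lambda t/2}\phi\ge e^{-1/8}\phi$. We also have $\operatorname{Var}(\phi_+)\le\mathbb E(\phi_+-\phi)^2$ and $\int\phi(z-a)\phi(z-a')/\phi(z)\,dz=e^{aa'}$. Therefore

$$\alpha\le e^{1/8}\,\mathbb E\sinh(\lambda x^2),\qquad\beta\le e^{1/8}\,\mathbb E[\cosh(\lambda x^2)-1].$$

Each entry of $A_i$ is symmetric, with $2k$th moment at most $(2k-1)!!\,s^{k-1}$. These are the moments of a variable that is $\mathcal N(0,s)$ with probability $1/s$ and zero otherwise. Comparing sums of $t$ such variables, with $\ell\sim\mathrm{Bin}(t,1/s)$ and $k\ge2$, we get

$$\mathbb Ex^{2k}\le(2k-1)!!\,s^k\,\mathbb E\ell^k\le2^kk!\,(st)^{k-2}\,t(t+s).$$

It follows that

$$\sum_{k\ge2}\frac{\lambda^k\mathbb Ex^{2k}}{k!}\le8\lambda^2t(t+s)\le4\lambda t.$$

Since $\mathbb Ex^2=t$, we obtain $\alpha\le6\lambda t$ and $\beta\le10\lambda^2t(t+s)$. Substituting in (C.1) proves the lemma. ∎

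### C.2. A Planted Set of Rows

Let $\nu$ be a probability measure, and let $\|\cdot\|$ denote the $L^2$ norm under products of $\nu$. Let $Q$ be an exchangeable law of $q$ variables whose $t$-variable marginals have densities $L_t$ with respect to $\nu^t$. Choose a uniform $q$-subset $S$ of $[N]$. Draw the variables indexed by $S$ from $Q$, and the others independently from $\nu$.

**Lemma 9.** *Suppose that $\Lambda,d\ge1$, that $\|L_t\|^2\le\Lambda^t$ for $t\le d$, and that $d\Lambda q^2/N\le1/100$. Let $f$ be a sum of square-integrable functions of at most $d$ variables each. For a two-element set $J\subset[N]$, put $P_J=\mathbb P(J\subset S)$. Then*

$$\mathbb E(f-\mathbf 1_{J\subset S})^2\ge P_J\big(1-36\Lambda^2q^2/N^2\big).$$

*Proof.* Write the Efron–Stein decomposition $f=\sum_{|U|\le d}f_U$ under $\nu^N$. The component $f_U$ depends only on the variables in $U$ and integrates to zero in each of them. The components are orthogonal.

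*Second moment.* Generate the data by drawing $a^0\sim\nu^N$ and overwriting the variables in $S$. Let $\mathcal Tf=\mathbb E[f\mid a^0]$, so that $\mathbb Ef^2\ge\|\mathcal Tf\|^2$ by Jensen's inequality.

For $W\subset U$, let $I_Wf_U$ be the integral of $f_U$ over the variables in $W$ against $L_{|W|}\,d\nu^W$. This function depends only on the variables in $U\setminus W$ and integrates to zero in each of them. Its norm is at most $\Lambda^{|W|/2}\|f_U\|$. We have $\mathcal T=\sum_{t=0}^d\mathcal T_t$, where

$$\mathcal T_tf=\sum_U\ \sum_{W\subset U,\,|W|=t}\mathbb P(S\cap U=W)\,I_Wf_U.$$

By orthogonality, $\|\mathcal T_0f\|\ge(1-dq/N)\|f\|$.

For $t\ge1$, group the terms by $V=U\setminus W$. Different groups are orthogonal, each has at most $N^t$ terms, and each coefficient is at most $(q/N)^t$. Every $U$ appears in at most $d^t$ groups. By Cauchy–Schwarz,

$$\|\mathcal T_tf\|^2\le N^t(q/N)^{2t}\Lambda^td^t\|f\|^2\le100^{-t}\|f\|^2.$$

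Thus $\|\mathcal Tf\|\ge(1-\frac1{100}-\frac19)\|f\|$, and in particular $\mathbb Ef^2\ge\|f\|^2/4$.

*Correlation.* Given $S$, the mean of $f_U$ is zero unless $U\subset S$. In that case it is at most $\Lambda^{|U|/2}\|f_U\|$ in absolute value. Also, $\mathbb P(U\subset S\mid J\subset S)\le(q/N)^{|U\setminus J|}$. By Cauchy–Schwarz,

$$\mathbb E[f\mid J\subset S]^2\le\|f\|^2\sum_U(q/N)^{2|U\setminus J|}\Lambda^{|U|}\le\|f\|^2(1+\Lambda)^2e^{\Lambda q^2/N}\le9\Lambda^2\|f\|^2.$$

Combining the two estimates,

$$\mathbb E(f-\mathbf 1_{J\subset S})^2\ge\tfrac14\|f\|^2-6P_J\Lambda\|f\|+P_J\ge P_J-36\Lambda^2P_J^2.$$

Finally, $P_J\le q^2/N^2$. ∎

### C.3. Completing the Proof

Let $S$ be a uniform $q$-subset of $[N]$, and let $v=q^{-1/2}\mathbf 1_S$. An estimator may ignore samples, so we may take $n=\lfloor cK^2\log p/(D+1/\gamma)\rfloor$ with $c\le1$. The hypotheses give $D\le K$ and $1/\gamma\le K$, so $n\to\infty$. With probability $1-o(1)$,

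$$\sum_iw_i^4\le4n,\qquad\max_iw_i^2\le C(\delta)\log p,\qquad G_i\succeq I/4\ \text{ for all }i.\tag{C.2}$$

Generate the data by (A.1), and condition on

$$\mathcal H=(|w_i|,\tilde y_i,A_i'',g_i',h_i')_{i\le n}.$$

The event (C.2) is determined by $\mathcal H$. The law of $\mathcal H$ does not depend on $S$, so $S$ remains uniform. Let $\nu$ be the unconditional law of one design row. Given $\mathcal H$ and $S$, the rows in $[N]\setminus S$ are i.i.d. from $\nu$ and independent of the rows in $S$. The rows in $S$ have an exchangeable law $Q$ that depends only on $(|w_i|,\tilde y_i)_i$. This is the setting of Lemma 9.

We next bound its marginal densities. Fix values $|w_i|$ satisfying (C.2), and put $\lambda_i=4\rho w_i^2/q$. For $U\subset S$ with $|U|=t\le2D$, the average of $\|L_t\|^2$ over $(\tilde y_i)_i$ equals $\mathcal I(\text{rows in }U;(\tilde y_i)_i)$.

Let $X_i$ and $X_i'$ be the sums of the rows of $A_i$ in $U$ and in $S\setminus U$, and let $\varepsilon_i=\operatorname{sign}(w_i)$. Then

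$$\tilde y_i=\big(\varepsilon_i\sqrt{\lambda_i}X_i+h_i\big)+\varepsilon_i\sqrt{\lambda_i}X_i'.$$

By symmetry of $X_i'$, the last term is independent of $\varepsilon_i$, $h_i$ and the rows in $U$. Removing it can only increase $\mathcal I$, and what remains depends on the rows in $U$ only through $X_i$.

For small $c$, we have $\lambda_ist=4w_i^2t/(\gamma K)\le1/4$. Since $\lambda_im=4w_i^2/K$, Lemma 8 gives

$$\mathbb E\big[\|L_t\|^2\ \big|\ (|w_i|)_i\big]\le\exp\Big(\frac{448\,t(t+1/\gamma)\sum_iw_i^4}{K^2}\Big)\le p^{\delta t/8},$$

again for small $c$. Put $\Lambda=p^{\delta/4}$. By Markov's inequality and a union bound, $\|L_t\|^2\le\Lambda^t$ for all $1\le t\le2D$, except with probability $\sum_{t\ge1}p^{-\delta t/8}=o(1)$.

Fix $\mathcal H$ satisfying these bounds and (C.2), and let $F$ have degree at most $D$. By (A.1), each entry of $y_i$ is now an affine function of the first $N$ design rows. Hence each $F_{jl}$ is a sum of square-integrable functions of at most $d=2D$ of those rows. By (3.1), $d\Lambda q^2/N=O(p^{-\delta/4})$.

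Apply Lemma 9 to $f=qF_{jl}$ and $J=\{j,l\}$, and sum over the ordered pairs $j\ne l$ in $[N]$. This gives

$$\mathbb E\big[\|F-vv^T\|_F^2\mid\mathcal H\big]\ge\frac{q(q-1)}{q^2}\Big(1-\frac{36\Lambda^2q^2}{N^2}\Big)=1-o(1).$$

Such values of $\mathcal H$ have probability $1-o(1)$, and the loss is nonnegative for all others. The error averaged over $S$ is therefore at least $1-o(1)$, and so is the risk. ∎

## D. Proof of Theorem 3

**(a)** The claim is vacuous for Gaussian projections, where $\gamma\ge2$. In the sparse case, let $v^\pm=(e_1\pm e_2)/\sqrt2$. Rows $1$ and $2$ of $A_i$ are both nonzero with probability at most $\gamma^2$. Otherwise $A_i^Tv^+=\pm A_i^Tv^-$, and the conditional law of $y_i$ is the same for both vectors.

The two laws of the data are therefore within total variation $n\gamma^2\le1/3$. For every matrix $F$, the losses at $v^+$ and $v^-$ add up to at least $1$. Hence the larger of the two errors is at least $1/3$.

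**(b)** By Hoeffding's inequality and random selection, there are $e^{c'q}$ vectors with entries $\pm q^{-1/2}$ on $[q]$ whose pairwise inner products are at most $1/2$ in absolute value. For two of them, $\Delta=vv^T-v'v'^T$ has zero diagonal and satisfies $3/2\le\|\Delta\|_F^2\le2$.

We bound the Kullback–Leibler divergence of one sample from $\mathcal W(r)$, with $r=4\rho$, in two ways. First, revealing $w$ gives the bound $\frac r2\mathbb E\|A^T(v-v')\|^2\le2rm$.

Second, centered Gaussian laws with covariances $\Sigma,\Sigma'\succeq I$ have symmetrized divergence

$$\tfrac12\operatorname{tr}\big(\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big)\le\tfrac12\|\Sigma-\Sigma'\|_F^2.$$

Applying this given $A$, and using that $\Delta$ has zero diagonal, we get the bound

$$\tfrac12r^2\,\mathbb E\|A^T\Delta A\|_F^2=\tfrac12r^2m(m+1)\|\Delta\|_F^2\le2(rm)^2.$$

Since $rm=4q/K$, the divergence of $n$ samples is at most $32n\min\{q/K,q^2/K^2\}\le64cq$. For small $c$, Fano's inequality shows that any rule for identifying $v$ errs with average probability at least $1/2$. By (A.1) and Lemma 5, this probability is at least $1/2-o(1)$ in our model.

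The rule that selects the matrix $vv^T$ nearest to $F$ can err only when the loss of $F$ is at least $3/8$. The risk is therefore at least $3/16-o(1)\ge1/6$. ∎
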